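# Blind reverse engineering of $\ell_p$ attacks: A transport approach with identifiability and recovery guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse engineering an adversarial example means finding the clean signal, the perturbation and the norm used by the attacker. Existing guarantees need the victim network, a low-dimensional signal model and a dictionary that spans the attacks. We show that all three can be replaced by two unpaired batches of signals, one clean and one attacked. Let the data have any distribution that contains some Gaussian noise, and let the victim be a ReLU network of any size with generic weights. We prove that the clean and attacked distributions determine whether a nondegenerate converged attack is of type $\ell_1$, $\ell_2$ or $\ell_\infty$. If the attack is optimal, they also determine its radius and, up to ties, the perturbation of almost every input. We then prove a stability inequality that holds for every Lipschitz loss. Given the type, it implies that the perturbations of an unknown network can be recovered from polynomially many unpaired samples. Under local regularity of the loss, we recover the clean signals with an error bound that is free of the dimension and optimal for $\ell_2$ attacks.

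## 1 Introduction

Neural classifiers can be fooled by small perturbations that maximize the loss over an $\ell_p$ ball [1, 2]. Thaker, Giampouras and Vidal [3] asked when such an attack can be undone. Given $y=x+\delta$, can one recover $x$ and decide whether $p$ is $1$, $2$ or $\infty$? They gave sufficient conditions when $x$ lies in a union of subspaces and $\delta$ is a block-sparse combination of attacks computed on training points.

This paper studies the *blind* version of their question. The defender has clean signals, and attacked signals produced by one attacker. No attacked signal comes with its original. The network, the radius and the attack algorithm are unknown.

**Challenges.** Three obstacles arise.

1. A single example is ambiguous. Every perturbation on the $\ell_2$ sphere is optimal for some linear loss, and the data may fill the whole space.
2. Two distributions can be coupled in many ways, and different couplings may look like attacks of different types.
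3. Optimal attacks on ReLU networks are discontinuous and many-to-one. Rates for estimating smooth transport maps do not apply, and nonparametric rates require exponentially many samples.

**Paper contributions.** Our starting point is that the distribution of the loss after an attack does not depend on how attacked signals are paired with clean ones. Hence, if the attack is optimal, every pairing that respects its budget is also an optimal attack.

First, we prove that the blind problem is well posed (Theorem 5.2). An explicit rule reads the attack type from the two distributions. For optimal attacks the radius and the attack map are determined as well.

Second, we prove that on noisy data, nearly optimal attacks on *any* Lipschitz loss are close to one another in a gradient-weighted error, with polynomial dependence on the dimension (Theorem 5.5). As a consequence, the attack dictionary that [3] computes from the network can be learned without the network from polynomially many samples (Theorem 5.6).

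Third, we bound the error in the recovered signals by the amount of loss that the attacker gives up (Theorem 5.7). This covers arbitrary attack algorithms, including randomized ones.

Finally, we prove lower bounds (Proposition 5.8). They show that the last bound is sharp for $\ell_2$, and that the type cannot be identified from polynomially many samples in the worst case.

## 2 Related Work

**Reverse engineering of attacks.** A follow-up to [3] replaces the subspaces by a generative network and keeps the attack dictionary [4]. Supervised methods learn the perturbation or its type from attacks generated by the defender [5, 6]. Purifiers have also been trained to match the clean distribution [7]. Choi, Alfeld and Ma [8] observe the perturbations themselves and prove, for linear learners, that an observed attack does not identify the attacker's knowledge, capability and objective. We restrict the capability to the three standard balls but observe no perturbations.

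**Attacks as optimal transport.** The adversarial risk is a supremum over an $\infty$-Wasserstein ball [9], and attacks with a quadratic penalty give optimal couplings [10]. Optimal couplings for the $\infty$-Wasserstein distance are in general not unique [11]. The closest use of unpaired data is by Bracale et al. [12]. They estimate the Bregman cost of strategic agents whose utility is *known*, at rate $N^{-2/n}$ in dimension $n$. In our setting the utility is an unknown nonsmooth network and the budget is a hard constraint.

**Stability of transport maps.** Turning near-optimality into closeness of maps is a standard strategy for the quadratic cost, with smooth [13] or nonsmooth [14] convex potentials. Theorem 5.7 follows this strategy. In Theorem 5.5 no convex potential is available, and we use a different argument. Comparing samples through a class of networks comes from the analysis of GANs [15].

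## 3 Unpaired model of $\ell_p$ attacked signals

Let $n\ge2$ and $p\in\{1,2,\infty\}$, and let $q$ be the conjugate exponent. Write $|\cdot|$ for the Euclidean norm and $B=\{\delta\in\mathbb R^n:\|\delta\|_p\le\epsilon\}$, where $\epsilon>0$.

Let $L:\mathbb R^n\to\mathbb R$ be the loss as a continuous function of the input. The label inside the loss is fixed, so we cover targeted attacks, and untargeted attacks on one class at a time. Define
$$u(x)=\max_{\delta\in B}L(x+\delta),\qquad \operatorname{reg}(x,\delta)=u(x)-L(x+\delta).$$
A clean signal $x$ has law $\mu$. An *attack* is a random vector $\delta\in B$ that may depend on $x$. Its *regret* is $\gamma=\mathbb E\operatorname{reg}(x,\delta)$, and $\nu$ denotes the law of $x+\delta$. All maps and selections are taken to be Borel.

### 3.1 Signal model

**Definition 3.1.** The law $\mu$ is *$\sigma$-noisy* if $\mu=\mu_0*\mathcal N(0,\sigma^2I)$ with $\sigma>0$ and $\mu_0$ an arbitrary probability measure.

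This only asks for some sensor noise. The density $\rho$ of such a law is positive and real-analytic.

### 3.2 Attack model

Our finite-sample results apply to all attacks. For identifiability we use two classes of deterministic attacks. In both, ties are broken toward shorter perturbations, so the attacker does not move along directions that the network ignores.

**Definition 3.2.** A map $\delta(x)$ is an *exact attack* if, for every $x$, it has the least Euclidean norm among the maximizers of $L(x+\cdot)$ on $B$. It is a *converged attack* if the same holds with $B$ replaced by a neighborhood of $\delta(x)$ in $B$.

Converged attacks idealize projected gradient ascent run to a local maximum.

### 3.3 Validity of the model for ReLU networks

**Definition 3.3.** The loss is *admissible* if finitely many disjoint open *cells* cover $\mathbb R^n$ up to a null set and the following hold.

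1. On each cell $C$, the loss agrees with a real-analytic function $L_C:\mathbb R^n\to\mathbb R$ that is convex, concave or Morse (all critical points are nondegenerate).
2. If $L_C$ is not constant, in which case we call $C$ *active*, at least two of the functions $\partial_kL_C$ are not identically zero. No two such functions agree up to sign.

A point of $C$ is *regular* if each of the functions $\partial_kL_C$ and $\partial_kL_C\pm\partial_lL_C$ is either identically zero or nonzero at that point. Regular points form an open set of full measure. An attack is *nondegenerate* if, with positive probability, $x+\delta$ is a regular point of an active cell.

Condition 1 holds for every ReLU network with the cross-entropy or margin loss, targeted or not. It also holds for analytic networks whose loss is Morse.

For fully connected ReLU networks with these losses, condition 2 holds for almost all weights. Indeed, fix an activation pattern. The relevant logit differences have Jacobian $AW_1$, where $W_1$ is the first weight matrix and $A$ does not depend on it. If $A=0$, the cell is not active. Otherwise, for almost every $W_1$, we have $AW_1w\ne0$ for all $w=e_k$ and $w=e_k\pm e_l$ with $k\ne l$.

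For noisy data, nondegeneracy holds as soon as one $\ell_p$ ball of radius larger than $\epsilon$, anywhere in space, consists of regular points of an active cell.

## 4 Blind reverse engineering of $\ell_p$-bounded attacks

### 4.1 Minimum-radius matching approach

We observe independent samples $x_1,\dots,x_N\sim\mu$ and $y_1,\dots,y_N\sim\nu$. For a class $\mathcal F$ of continuous test functions, put
$$d_{\mathcal F}(\{a_i\},\{b_i\})=\sup_{f\in\mathcal F}\Big|\frac1N\sum_i f(a_i)-\frac1N\sum_i f(b_i)\Big|.$$
To recover the attack, we move the clean sample as little as possible until it looks attacked:
$$\min_{r,\hat\delta_i}\ r\quad\text{s.t.}\quad\|\hat\delta_i\|_p\le r,\qquad d_{\mathcal F}(\{x_i+\hat\delta_i\},\{y_i\})\le\eta.\tag{1}$$
To recover the signals, we move the attacked sample until it looks clean:
$$\min_{r,z_i}\ r\quad\text{s.t.}\quad\|y_i-z_i\|_p\le r,\qquad d_{\mathcal F}(\{z_i\},\{x_i\})\le\eta.\tag{2}$$
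Neither program uses $L$ or $\epsilon$.

Let $\delta_i^\circ$ be the perturbation that the attacker would apply to $x_i$, and let $x_i^\circ$ be the unseen original of $y_i$. They are feasible with $r=\epsilon$ on the respective events
$$\Omega_1=\big\{d_{\mathcal F}(\{x_i+\delta_i^\circ\},\{y_i\})\le\eta\big\},\qquad\Omega_2=\big\{d_{\mathcal F}(\{x_i^\circ\},\{x_i\})\le\eta\big\}.$$
Each event compares two independent samples from one distribution, so standard uniform convergence bounds tell us how to choose $\eta$.

For example, let $\mathcal F$ consist of the $\Lambda$-Lipschitz functions computed by a ReLU architecture with $W$ weights and $k$ layers. Margin losses have this form. Here and below, Lipschitz constants refer to $\|\cdot\|_p$. The functions $f-f(0)$ have pseudodimension $O(Wk\log W)$ [16] and envelope $\Lambda\|y\|_p$. A class of pseudodimension $v$ has expected uniform deviation $O(\sqrt{v/N})$ times the $L^2$ norm of its envelope [17, Theorems 2.6.7 and 2.14.1]. By Markov's inequality, $\Omega_1$ has probability at least $1-\beta$ for
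$$\eta=\frac{c\Lambda D}{\beta}\sqrt{\frac{Wk\log W}{N}},\qquad D^2=\mathbb E\|y_1\|_p^2,\tag{3}$$
where $c$ is an absolute constant.

### 4.2 Assignment algorithm

We do not claim that (1) and (2) are tractable for classes of networks. They are tractable when $\mathcal F$ is the class of all $\Lambda$-Lipschitz functions. By Kantorovich–Rubinstein duality, a radius $r$ is then feasible exactly when
$$\min_{\pi}\frac1N\sum_i\big(\|y_i-x_{\pi(i)}\|_p-r\big)_+\le\frac\eta\Lambda,$$
where $\pi$ ranges over permutations. Bisection on $r$ and the Hungarian algorithm solve this to any accuracy in polynomial time. The point $z_i$ is obtained by moving $y_i$ toward $x_{\pi(i)}$ until it arrives or has traveled distance $r$.

If $\mu$ is supported on a bounded part of a finite union of $d$-dimensional subspaces with $d\ge3$, then $\Omega_2$ holds with any fixed probability for $\eta/\Lambda=O(N^{-1/d})$ [18]. This rate does not involve the size of the network.

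## 5 Theoretical analysis of the unpaired problem

Call a coupling $(x,y)$ of $\mu$ and $\nu$ *feasible* if $y-x\in B$ almost surely. We begin with a necessary and sufficient condition for an attack to be the only feasible coupling.

**Proposition 5.1.** *Let $\mu$ be arbitrary and let $\delta(x)$ be a deterministic attack.*

*(i) If $\delta$ has zero regret, then $L(y)=u(x)$ almost surely under every feasible coupling.*

*(ii) In general,*
$$\sup_{\text{feasible}}\mathbb E|y-x-\delta(x)|=\inf_f\ \mathbb E\max_{a\in B}\big[f(x+a)-f(x+\delta(x))+|a-\delta(x)|\big],$$
*where $f$ ranges over bounded continuous functions.*

The right-hand side vanishes exactly when the attack is optimal with a margin for some loss, up to an arbitrarily small average violation. Thus optimality is the only possible reason for uniqueness among feasible couplings.

Proposition 5.1 presumes that $B$ is known. Our first main result removes this assumption. Let $\omega$ be the density of the absolutely continuous part of $\nu$, and define the *contact set*
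$$V=\{v\ne0:\ \omega(y)=\rho(y-v)\text{ on a set of positive Lebesgue measure}\}.$$
It depends only on $\mu$ and $\nu$.

**Theorem 5.2 (identifiability).** *Let $\mu$ be $\sigma$-noisy.*

*(a) Let $\nu$ come from a nondegenerate converged attack on an admissible loss. Then:*

- *$p=1$ if and only if $V$ contains a vector with exactly one nonzero entry;*
- *$p=\infty$ if and only if $V$ contains a vector with two nonzero entries of equal magnitude;*
- *$p=2$ otherwise.*

*If $p\ne2$, then $\epsilon=\|v\|_p$ for every $v\in V$.*

*(b) Suppose two nondegenerate exact attacks on admissible losses produce the same $\nu$. Then they have the same type and the same radius, and each is almost everywhere an exact attack on the other's loss. In particular, they agree at almost every $x$ whose shortest maximizer is unique.*

*(c) Two deterministic attacks that take finitely many values and produce the same $\nu$ agree almost everywhere.*

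The two networks in (b) may have different weights and architectures. In the absence of ties, $(\mu,\nu)$ therefore determines the conditional law of $x$ given $y$. This is everything that a defender who knew the network could infer about $x$. Part (c) needs no optimality. It covers the fast gradient sign method on any network, as well as a fixed number of projected sign steps started at zero.

**Corollary 5.3.** *Let $\mu$ be $\sigma$-noisy, and fix a countable family of attacks as in Theorem 5.2(a). There is an estimator based on the two samples that, for every attack in the family, almost surely returns the correct type for all large $N$.*

Such a family can include networks of all sizes with rational weights.

We now turn to rates. Errors must be weighted by the gradient, because an attacker can alter a coordinate that the network ignores at no cost.

**Definition 5.4.** For $g\in\mathbb R^n$ and $a\in B$, let $\operatorname{gap}_g(a)=\epsilon\|g\|_q-\langle g,a\rangle$. Let $|g|_{(1)}\ge|g|_{(2)}$ be the two largest magnitudes among the entries of $g$, and put
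$$\operatorname{err}_g(w)=\begin{cases}\tfrac12\big(|g|_{(1)}-|g|_{(2)}\big)\|w\|_1,&p=1,\\[2pt] |g|\,|w|^2/(4\epsilon),&p=2,\\[2pt] \sum_k|g_k|\,|w_k|,&p=\infty.\end{cases}$$

Lemma A.4 shows that $\operatorname{err}_g(a-b)\le\operatorname{gap}_g(a)+\operatorname{gap}_g(b)$ for $a,b\in B$. We use $g=\nabla u(x)$, which exists almost everywhere when $L$ is Lipschitz. It equals the gradient of $L$ at the optimally attacked point whenever both gradients exist. Set $m_2=m_\infty=n$ and $m_1=n^4$.

**Theorem 5.5 (stability).** *Let $\mu$ be $\sigma$-noisy and let $L$ be any $\Lambda$-Lipschitz function. Every attack with regret $\gamma$ satisfies*
$$\mathbb E\operatorname{gap}_{\nabla u(x)}(\delta)\le c\,\Lambda\epsilon\Big(m_p\Big(1+\frac\epsilon\sigma\Big)\frac{\gamma}{\Lambda\epsilon}\Big)^{1/3},$$
*where $c$ is an absolute constant.*

At a single input, the loss can have distant maxima of almost equal height. The theorem limits how often this can happen. It assumes no smoothness, margin or small radius.

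**Theorem 5.6 (attack recovery).** *In the setting of Theorem 5.5, suppose $L\in\mathcal F$. Then any solution of (1) satisfies*
$$\mathbb E\Big[\mathbf 1_{\Omega_1}\frac1N\sum_i\operatorname{err}_{\nabla u(x_i)}(\hat\delta_i-\delta_i^\circ)\Big]\le2c\,\Lambda\epsilon\Big(m_p\Big(1+\frac\epsilon\sigma\Big)\frac{\gamma+2\eta}{\Lambda\epsilon}\Big)^{1/3}.$$

Consider an optimal attack on an unknown ReLU network with $W$ weights and $k$ layers. By (3), at any fixed confidence level, error $\alpha\Lambda\epsilon$ is reached with
$$N=O\Big(Wk\log W\cdot\frac{m_p^2\,(1+\epsilon/\sigma)^2\,(D/\epsilon)^2}{\alpha^6}\Big)$$
samples. The output is a paired data set $(x_i,\hat\delta_i)$, which is the input that the methods of [3, 4, 5] obtain by attacking a network. If $p$ is unknown, running (1) for each type gives three candidates, one of which has this guarantee.

Recovering individual signals needs a further condition, since an optimal attack can send a whole ball of inputs to one local maximum. For $K\ge1$ and $\zeta\ge0$, say that $L$ is *$(K,\zeta)$-smooth at $y$ with slope $g$* if
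$$L(y+h)\ge L(y)+\langle g,h\rangle-\|g\|_q\Big(\zeta\|h\|_p+\frac{K\|h\|_p^2}{2\epsilon}\Big)\quad\text{whenever }\|h\|_p\le2\epsilon.\tag{4}$$
The curvature $K$ may be arbitrarily large, and $\zeta$ allows for ReLU kinks.

**Theorem 5.7 (signal recovery).** *Let $\mu$ and the attack be arbitrary, and suppose $u\in\mathcal F$. Assume that $L$ is $(K,\zeta)$-smooth at each $y_i$ with slope $g_i$, where $\|g_i\|_q\ge\lambda>0$. Put*
$$\gamma_N=\frac1N\sum_i\big(u(x_i^\circ)-L(y_i)\big),\qquad\Delta=\frac{K(\gamma_N+\eta)}{\lambda\epsilon}.$$
*On $\Omega_2$, every solution of (2) satisfies*
$$\frac1N\sum_i\frac{\operatorname{err}_{g_i}(z_i-x_i^\circ)}{\epsilon\|g_i\|_q}\le6\sqrt\Delta+4\zeta.$$
*For $p=2$ it also satisfies*
$$\frac1N\sum_i|z_i-x_i^\circ|^2\le64\,\epsilon^2(\Delta+\zeta^2).$$

Thus, on a smooth network, an attacker can prevent recovery only by giving up loss. If $L$ is $\Lambda$-Lipschitz then so is $u$, and the theorem applies to the algorithm of Section 4.2.

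**Proposition 5.8 (lower bounds).**

*(i) Let $p=2$ and $N\ge2n$. There are a Gaussian $\mu$ and a family of exact attacks on linear losses, with $\epsilon=\lambda=K=1$ and $\zeta=0$, such that $\Omega_2$ holds with any fixed probability for $\eta=O(\sqrt{n/N})$. Every estimator of the signals has worst-case mean squared error at least $0.15\sqrt{(n-1)/N}$ on this family.*

*(ii) For $n=2$ there are a fixed $\mu_0$ and two nondegenerate exact attacks on admissible ReLU losses, of types $\ell_1$ and $\ell_\infty$, whose attacked laws are within total variation distance $e^{-1/(32\sigma^2)}$. Without noise the two laws are equal.*

Part (i) shows that the linear dependence on $\eta$ in the $\ell_2$ bound of Theorem 5.7 is optimal. Part (ii) shows that Theorem 5.2 needs noise. It also shows that type identification, unlike Theorem 5.6, can require a number of samples exponential in $1/\sigma^2$.

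## 6 Conclusion

Reverse engineering an $\ell_p$ attack does not require a subspace model, an attack dictionary or the victim network. On noisy data, unpaired distributions determine the type of a converged attack and the perturbations of an optimal one. Given the type, polynomially many samples recover those perturbations for every ReLU architecture.

Our results require many examples from one attacker with a fixed loss, and we do not model clipping to a pixel range. The main open problem is to solve (1) efficiently for classes of networks.

## A Theoretical Results

### A.1 Proof of Proposition 5.1

(i) Since the attack has zero regret, the law of $L$ under $\nu$ equals the law of $u$ under $\mu$. Every feasible coupling therefore has $L(y)\le u(x)$ and $\mathbb E\arctan L(y)=\mathbb E\arctan u(x)$. Hence $L(y)=u(x)$ almost surely.

(ii) Transport the law of $(x,\delta(x))$ on $\mathbb R^n\times B$ to $\nu$, with cost $-|y-x-\delta|$ if $y-x\in B$ and $+\infty$ otherwise. This cost is lower semicontinuous and bounded below. By Kantorovich duality [19, Theorem 1.3], its minimum is the supremum of $\mathbb E\phi(x,\delta(x))+\int f\,d\nu$ over bounded continuous $\phi,f$ whose sum is at most the cost. For a given $f$, the best choice is
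$$\phi(x,\delta)=-\max_{a\in B}\big[f(x+a)+|a-\delta|\big].$$
Substitute $\int f\,d\nu=\mathbb Ef(x+\delta(x))$ and change signs. ∎

### A.2 Proof of Theorem 5.2 and Corollary 5.3

The first lemma is the classical argument for identifiability of location mixtures [20].

**Lemma A.1.** *Distinct translates of $\rho$ are linearly independent on every set of positive measure.*

*Proof.* By analyticity, a finite relation $\sum_vc_v\rho(y-v)=0$ on such a set holds on all of $\mathbb R^n$. The Fourier transform of $\rho$ is nonzero near the origin, so $\sum_vc_ve^{-i\langle v,\xi\rangle}=0$ there. This forces every $c_v$ to vanish. ∎

**Lemma A.2.** *Consider a converged attack on an admissible loss, and let $G$ be the set of regular points. If $y=x+\delta(x)\in G$, then $\delta(x)=a(y)$. Here $a=0$ on inactive cells, and on active cells*
$$a(y)=\epsilon\operatorname{sign}(g_k)e_k\ \ (p=1),\qquad a(y)=\epsilon g/|g|\ \ (p=2),\qquad a(y)=\epsilon\operatorname{sign}(g)\ \ (p=\infty),$$
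*where $g=\nabla L(y)$, the index $k$ maximizes $|g_k|$, and $\operatorname{sign}(0)=0$. With $R(y)=y-a(y)$, there is a Borel set $A\subset G$ such that the restriction of $\nu$ to $G$ has density*
$$\omega(y)=\mathbf 1_A(y)\,\rho(R(y))\,|\det DR(y)|.\tag{5}$$

*Proof.* On an inactive cell the loss is locally constant, so tie-breaking gives $\delta=0$.

On an active cell, regularity gives $g\neq0$, and local optimality gives $\langle g,\delta\rangle=\epsilon\|g\|_q$. This determines $\delta$ for $p=2$. It also does so for $p=1$, because the nonzero entries of $g$ have distinct magnitudes. For $p=\infty$ it determines $\delta_k$ whenever $g_k\ne0$. If $g_k=0$, regularity implies $\partial_kL_C\equiv0$, and tie-breaking gives $\delta_k=0$.

Write $T(x)=x+\delta(x)$ and $A=\{y\in G:T(R(y))=y\}$. The map $R$ is smooth on $G$ and injective on $A$. Moreover, $T^{-1}(S)=R(S\cap A)$ for $S\subset G$. The area formula now gives (5). Since $G$ has full measure, this restriction is the absolutely continuous part of $\nu$. ∎

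The next lemma is the key step. It says that an $\ell_2$ attack cannot imitate a translation, even locally, unless its gradient has a fixed direction.

**Lemma A.3.** *Let $f:\mathbb R^n\to\mathbb R$ be nonconstant, real-analytic, and convex, concave or Morse. On $U=\{\nabla f\ne0\}$, put $R(y)=y-\epsilon\nabla f(y)/|\nabla f(y)|$. Suppose that*
$$\rho(R(y))\,|\det DR(y)|=\rho(y-v)\tag{6}$$
*on a subset of $U$ of positive measure. Then $\nabla f(y)$ is a multiple of $v$ for every $y$.*

*Proof.* Let $M$ be the critical set of $f$.

*Step 1: extending (6).* Suppose $f$ is convex or concave and $M\ne\emptyset$. Then $M$ is the convex set of global extremizers. By analyticity it contains the line through any two of its points, so it is an affine subspace. A convex function that is constant on a line is constant on every parallel line. Hence $f$ is invariant under translations parallel to $M$.

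If $M$ is a hyperplane with unit normal $b$, then $\nabla f$ is always a multiple of $b$, and $R(y)=y\mp\epsilon b$ on the two sides. Lemma A.1 gives $v=\pm\epsilon b$, and we are done.

In every other case $M$ is empty, discrete, or affine of codimension at least two. Thus $U$ is connected. The squares of both sides of (6) are analytic on $U$, so (6) holds throughout $U$. Since $|R(y)-y|=\epsilon$ and $\rho>0$, the determinant $\det DR$ never vanishes and is bounded on bounded subsets of $U$.

*Step 2: $M$ is empty.* Let $P$ be the projection orthogonal to $\nabla f$. Then $DR=I-\epsilon P\nabla^2f/|\nabla f|$, so
$$\det DR=\prod_{j=1}^{n-1}(1-\epsilon c_j),$$
where the $c_j$ are the principal curvatures of the level set of $f$. Suppose $o\in M$.

If $f$ is Morse, approach $o$ along an eigenvector of $\nabla^2f(o)$. The tangential Hessian converges to an invertible matrix while $|\nabla f|\to0$. Hence every $|c_j|\to\infty$.

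If $f$ is convex or concave, let $M$ have codimension $k\ge2$. In the affine space through $o$ orthogonal to $M$, the level sets of $f$ are compact and shrink to $o$. Take the point of such a level set farthest from $o$, at distance $s$. There, $k-1$ curvatures have magnitude at least $1/s$, and the other $n-k$ vanish. Let $s\to0$.

In both cases $|\det DR|$ is unbounded near $o$, which contradicts Step 1.

*Step 3: $R$ is a translation.* Now $R$ is a local diffeomorphism of $\mathbb R^n$ with bounded displacement. It is therefore proper, and it is a global diffeomorphism by Hadamard's theorem. Any maximizer $y$ of $f$ on the Euclidean $\epsilon$-ball around $x$ satisfies $R(y)=x$. So $R^{-1}(x)$ is the unique maximizer.

By (6), if $x\sim\mu$ then $R^{-1}(x)$ has the same law as $x+v$. Since $\langle v,R^{-1}(x)\rangle\le\langle v,x\rangle+\epsilon|v|$, comparing medians gives $|v|\le\epsilon$. Thus $(x,x+v)$ is a feasible coupling for the optimal $\ell_2$ attack on $f$. By Proposition 5.1(i), $R^{-1}(x)=x+v$ almost everywhere, and hence everywhere. This means $\epsilon\nabla f/|\nabla f|\equiv v$. ∎

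*Proof of Theorem 5.2(a).* Let $p\in\{1,\infty\}$. The map $a$ is locally constant on $G$ and takes finitely many values. Hence (5) reads $\omega(y)=\mathbf 1_A(y)\rho(y-a(y))$. By Lemma A.1, $V$ is the set of nonzero values that $a$ takes on subsets of $A$ of positive measure. It is nonempty by nondegeneracy. For $p=1$, each element of $V$ has exactly one nonzero entry, equal to $\pm\epsilon$. For $p=\infty$, each has at least two nonzero entries, all equal to $\pm\epsilon$.

Let $p=2$ and $v\in V$. By Lemma A.1, the equality $\omega(y)=\rho(y-v)$ cannot hold on a set of positive measure in an inactive cell. So (6) holds on a set of positive measure with $f=L_C$, for some active cell $C$. By Lemma A.3, $\nabla L_C$ is always a multiple of $v$. Condition 2 of Definition 3.3 then shows that $v$ has at least two nonzero entries and that their magnitudes are pairwise distinct. These three descriptions of $V$ prove (a).

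*Proof of (b).* Denote the attacks by $(L,\epsilon,\delta)$ and $(L',\epsilon',\delta')$. They have the same type by (a). Assume $\epsilon'\le\epsilon$. Then $(x,x+\delta'(x))$ is a feasible coupling for the first attack. By Proposition 5.1(i), $\delta'(x)$ almost surely maximizes $L(x+\cdot)$ on the ball of radius $\epsilon$.

Since $x+\delta'(x)$ has law $\nu$, with positive probability it is a point where $\nabla L$ exists and is nonzero. Such a maximizer lies on the boundary of the ball, so $\epsilon'=\epsilon$.

By symmetry, $\delta(x)$ almost surely maximizes $L'(x+\cdot)$. The two tie-breaking rules give $|\delta|\le|\delta'|\le|\delta|$. Each attack is therefore a shortest maximizer for the other's loss.

*Proof of (c).* Put $I(y)=\{v:\delta(y-v)=v\}$, and define $I'(y)$ in the same way for the second attack. Both $\sum_{v\in I(y)}\rho(y-v)$ and $\sum_{v\in I'(y)}\rho(y-v)$ are densities of $\nu$. The pair $(I(y),I'(y))$ takes finitely many values. By Lemma A.1, any value taken on a set of positive measure has $I=I'$. Thus, for each $v$, the sets $\{\delta=v\}$ and $\{\delta'=v\}$ agree up to a null set. ∎

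*Proof of Corollary 5.3.* We use Cover's enumeration argument [21]. List the family as $\delta^{(1)},\delta^{(2)},\dots$. Choose the first $j\le N$ for which the empirical distribution functions of $\{x_i+\delta^{(j)}(x_i)\}$ and $\{y_i\}$ are uniformly within $N^{-1/3}$. Output the type of $\delta^{(j)}$, or any type if there is no such $j$.

Let $j_0$ be the first index whose attacked law is $\nu$. By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, almost surely $j_0$ passes for all large $N$, while each of the finitely many earlier indices fails. Theorem 5.2(a) shows that $\delta^{(j_0)}$ has the correct type. ∎

### A.3 Proof of Theorem 5.5

We first record the comparison stated after Definition 5.4.

**Lemma A.4.** *For $a,b\in B$, we have $\operatorname{err}_g(a-b)\le\operatorname{gap}_g(a)+\operatorname{gap}_g(b)$.*

*Proof.* Assume $g\neq0$. For $p=2$, put $a^*=\epsilon g/|g|$. Expanding the square and using $|a|\le\epsilon$ gives
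$$\operatorname{gap}_g(a)\ge|g|\,|a^*-a|^2/(2\epsilon).\tag{7}$$
Now use $|a-b|^2\le2|a^*-a|^2+2|a^*-b|^2$.

For $p=\infty$, we have $\operatorname{gap}_g(a)=\operatorname{err}_g(\epsilon\operatorname{sign}(g)-a)$.

For $p=1$, we may assume $g_1=|g|_{(1)}$. Put $s=\epsilon-a_1$, so that $\sum_{k\ge2}|a_k|\le s$. Then $\operatorname{gap}_g(a)\ge(|g|_{(1)}-|g|_{(2)})s\ge\operatorname{err}_g(\epsilon e_1-a)$.

In the last two cases the triangle inequality finishes the proof. ∎

A randomized attack can be written as a function of $x$ and an independent seed. The bound in Theorem 5.5 is concave in $\gamma$, so by conditioning on the seed we may assume $\delta=\delta(x)$.

Fix a selection $\delta^*(x)$ of maximizers. Write $g=\nabla u(x)$ and $\operatorname{reg}=\operatorname{reg}(x,\delta(x))$, and note that $\|g\|_q\le\Lambda$. For $a\in B$ and $t\in[0,1]$, the point $x+\delta^*$ lies in the ball around $x+t(\delta^*-a)$. Hence $u(x+t(\delta^*-a))\ge u(x)$, and $\langle g,\delta^*-a\rangle\ge0$. It follows that
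$$\langle g,\delta^*\rangle=\epsilon\|g\|_q,\qquad\operatorname{gap}_g(\delta)=\langle g,\delta^*-\delta\rangle.$$

The next lemma controls one direction at a time. Put $\kappa=2(1+\epsilon/\sigma)$.

**Lemma A.5.** *Fix $b\ne0$ and $t>0$ with $|tb|\le2\epsilon$. Let $E$ be a Borel set on which $\delta^*(x)-tb\in B$ and $\delta(x)+tb\in B$. Then $h=\langle g,b\rangle\mathbf 1_E$ is nonnegative, and*
$$(\mathbb Eh)^2\le\frac\kappa t\,\mathbb E[h\cdot\operatorname{reg}].$$

*Proof.* Let $x\in E$ and $0\le s\le t$. The ball around $x+sb$ contains $x+\delta^*$, and the ball around $x-sb$ contains $x+\delta$. Therefore
$$u(x+sb)\ge u(x),\qquad u(x-sb)\ge u(x)-\operatorname{reg}.\tag{8}$$
The first inequality gives $h\ge0$.

Consider a segment $\{x_0+sb:0\le s\le w\}$ with $w\le t$, at almost every point of which $u$ is differentiable. Regard $u$, $h$ and $\operatorname{reg}$ as functions of $s$. The function $\psi(s)=\min_{[s,w]}u$ is Lipschitz and nondecreasing. At points of $E$, (8) gives
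$$\psi(s)=u(s),\qquad\psi(s)-\psi(0)\le\operatorname{reg}(s).$$
Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence $h\le\psi'$ almost everywhere, and $H(s)=\int_0^sh$ satisfies $H\le\operatorname{reg}$ on $E$. Consequently,
$$H(w)^2=2\int_0^whH\le2\int_0^wh\cdot\operatorname{reg}.$$
In terms of averages over the segment, this reads
$$(\operatorname{avg}h)^2\le\frac2w\operatorname{avg}(h\cdot\operatorname{reg}).\tag{9}$$

We now write $\mu$ as a mixture of uniform laws on such segments. A standard normal variable is the product of a $\chi_3$ variable $Q$ and an independent uniform variable on $[-1,1]$. Apply this to the component of the noise along $b$. Given the draw from $\mu_0$, the orthogonal noise and $Q$, the point $x$ is uniform on a segment of parameter length $\ell=2\sigma Q/|b|$.

Cut this segment into $\lceil\ell/t\rceil$ equal pieces. Their length $w$ satisfies $w\le t$ and $1/w\le1/t+1/\ell$. Since $\mathbb E[1/Q]=\sqrt{2/\pi}<1$,
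$$\mathbb E\,\frac2w\le\frac2t+\frac{|b|}\sigma\le\frac\kappa t.$$
Almost every piece has the required differentiability, because $\mu$ has a density. Take square roots in (9), average over the mixture and apply Cauchy–Schwarz. ∎

It remains to express the gap through such directions.

*Case $p=\infty$.* For $b=\pm e_k$ and $0<t\le2\epsilon$, take $E=\{\langle\delta^*-\delta,b\rangle\ge t\}$. Lemma A.5 applies, and we denote its function by $h_{b,t}$. Then
$$\operatorname{gap}_g(\delta)=\int_0^{2\epsilon}\sum_bh_{b,t}\,dt,\qquad\sum_bh_{b,t}\le\|g\|_1\le\Lambda.$$
The lemma and Cauchy–Schwarz over the $2n$ directions give $\sum_b\mathbb Eh_{b,t}\le\sqrt{2n\kappa\Lambda\gamma/t}$. Integrating,
$$\mathbb E\operatorname{gap}_g(\delta)\le4\sqrt{n\kappa\Lambda\epsilon\gamma}.\tag{10}$$

*Case $p=1$.* Write $\delta^*=\sum_v\alpha_vv$ and $\delta=\sum_v\beta_vv$ as convex combinations of the $2n$ vertices of $B$. For distinct vertices $v,v'$ and $0<t\le1$, take $b=v-v'$ and $E=\{\alpha_v\beta_{v'}\ge t\}$. On $E$ both $\alpha_v$ and $\beta_{v'}$ are at least $t$, so Lemma A.5 applies. Denote its function by $h_{v,v',t}$. We have
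$$\operatorname{gap}_g(\delta)=\int_0^1\sum_{v\ne v'}h_{v,v',t}\,dt,\qquad h_{v,v',t}\le2\Lambda\epsilon.$$
Each term has expectation at most $\sqrt{2\kappa\Lambda\epsilon\gamma/t}$. Hence
$$\mathbb E\operatorname{gap}_g(\delta)\le8n^2\sqrt{2\kappa\Lambda\epsilon\gamma}.\tag{11}$$

*Case $p=2$.* Fix $\alpha\in(0,1]$ and put $t=\alpha\epsilon/(2\sqrt n)$. Let $b$ be uniform on the unit sphere. Let $h_b$ be the function in Lemma A.5, with $E$ the set of all $x$ that meet its two conditions. We claim that
$$\operatorname{gap}_g(\delta)\le\alpha\Lambda\epsilon+16\pi\epsilon\sqrt n\ \mathbb E_bh_b(x).\tag{12}$$
This is clear if $g=0$ or $|\delta^*-\delta|<\alpha\epsilon$.

Otherwise $\delta^*=\epsilon g/|g|$. Extend the segment from $\delta^*$ through $\delta$ until it meets the sphere again, at $\delta''$. Then $\delta=(1-\tau)\delta^*+\tau\delta''$ with $0<\tau\le1$. Let $\theta$ be the angle between $\delta^*$ and $\delta''$, and put $s=\sin(\theta/2)$. We have $|\delta^*-\delta|=2\tau\epsilon s$, and
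$$t/\tau\le\epsilon s/\sqrt n,\qquad\operatorname{gap}_g(\delta)=2\tau\epsilon|g|s^2.$$

Project $b$ onto a two-dimensional subspace containing $\delta^*$ and $\delta''$. The projection has length at least $n^{-1/2}$ with probability $(1-1/n)^{(n-2)/2}\ge1/2$. Its direction is uniform and independent of its length. The unit vectors in this plane that have positive inner product with $\delta^*$ and negative inner product with $\delta''$ form an arc of length $\theta\ge2s$. On the middle half of the arc, both inner products have magnitude at least $\epsilon\sin(\theta/4)\ge\epsilon s/2$. So, with probability at least $s/(4\pi)$,
$$\langle\delta^*,b\rangle\ge\frac{\epsilon s}{2\sqrt n},\qquad\langle\delta'',b\rangle\le-\frac{\epsilon s}{2\sqrt n}.$$
For such $b$, expanding squares shows that $\delta^*-tb\in B$ and $\delta''+(t/\tau)b\in B$. By convexity $\delta+tb\in B$. Thus $x\in E$ and $h_b(x)\ge|g|s/(2\sqrt n)$. It follows that $\mathbb E_bh_b(x)\ge|g|s^2/(8\pi\sqrt n)$, which proves (12).

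Since $\mathbb E_b|\langle g,b\rangle|\le\Lambda/\sqrt n$, Lemma A.5 and Jensen's inequality give $\mathbb E_b\mathbb Eh_b\le\sqrt{\kappa\Lambda\gamma/(t\sqrt n)}$. Therefore
$$\mathbb E\operatorname{gap}_g(\delta)\le\alpha\Lambda\epsilon+16\pi\sqrt{2n\kappa\Lambda\epsilon\gamma/\alpha}.\tag{13}$$

To conclude, put $z=m_p\kappa\gamma/(\Lambda\epsilon)$. If $z\ge1$, the theorem follows from $\operatorname{gap}_g\le2\Lambda\epsilon$. If $z<1$, it follows from (10) and (11) using $\sqrt z\le z^{1/3}$, and from (13) with $\alpha=z^{1/3}$. When $z=0$, let $\alpha\to0$. ∎

### A.4 Proof of Theorem 5.6

On $\Omega_1$ the vectors $\delta_i^\circ$ are feasible for (1) with $r=\epsilon$. Every solution therefore has $\hat\delta_i\in B$. Since $L\in\mathcal F$, the triangle inequality for $d_{\mathcal F}$ gives
$$\frac1N\sum_iL(x_i+\hat\delta_i)\ge\frac1N\sum_iL(x_i+\delta_i^\circ)-2\eta.$$
Set $\tilde\delta_i=\hat\delta_i$ on $\Omega_1$ and $\tilde\delta_i=\delta_i^\circ$ otherwise. For each $i$, the vector $\tilde\delta_i$ is a randomized attack on $x_i\sim\mu$. The regrets of these $N$ attacks average to at most $\gamma+2\eta$.

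By Lemma A.4,
$$\mathbf 1_{\Omega_1}\operatorname{err}_{\nabla u(x_i)}(\hat\delta_i-\delta_i^\circ)\le\operatorname{gap}_{\nabla u(x_i)}(\tilde\delta_i)+\operatorname{gap}_{\nabla u(x_i)}(\delta_i^\circ).$$
Apply Theorem 5.5 to both terms, and average over $i$ using concavity of the cube root. ∎

### A.5 Proof of Theorem 5.7

On $\Omega_2$ the originals $x_i^\circ$ are feasible for (2) with $r=\epsilon$, so $y_i-z_i\in B$. Since $u\in\mathcal F$,
$$\frac1N\sum_i\big(u(z_i)-L(y_i)\big)\le\gamma_N+2\eta.\tag{14}$$

Fix $y=y_i$ and $g=g_i$. Let $z$ be any point with $a=y-z\in B$, and put $e=u(z)-L(y)\ge0$. Let $a^*$ maximize $\langle g,\cdot\rangle$ on $B$, and put $w=a^*-a$. For $t\in[0,1]$, the point $y+tw$ lies in $z+B$. Hence (4) gives
$$e\ge t\operatorname{gap}_g(a)-\|g\|_q\Big(\zeta t\|w\|_p+\frac{Kt^2\|w\|_p^2}{2\epsilon}\Big).\tag{15}$$

Put $\Gamma=\operatorname{gap}_g(a)/(\epsilon\|g\|_q)\le2$. Using $\|w\|_p\le2\epsilon$ and $t=(\Gamma-2\zeta)_+/(4K)$ in (15), we obtain
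$$\Gamma\le2\zeta+\sqrt{8Ke/(\lambda\epsilon)}.$$
Apply this with $z=z_i$ and with $z=x_i^\circ$. By Lemma A.4, (14) and Jensen's inequality, the average in the first claim is at most
$$4\zeta+\sqrt{\frac{8K}{\lambda\epsilon}}\Big(\sqrt{\gamma_N+2\eta}+\sqrt{\gamma_N}\Big)\le4\zeta+6\sqrt\Delta.$$

For $p=2$, use (7) and $t=1/(2K)$ in (15):
$$e\ge\frac{|g|}{2K}\Big(\frac{|w|^2}{4\epsilon}-\zeta|w|\Big)\ge\frac{|g|}{2K}\Big(\frac{|w|^2}{8\epsilon}-2\zeta^2\epsilon\Big).$$
Thus $|z-(y-a^*)|^2=|w|^2\le16K\epsilon e/\lambda+16\zeta^2\epsilon^2$. Apply this with $z=z_i$ and with $z=x_i^\circ$. Twice the sum of the two bounds dominates $|z_i-x_i^\circ|^2$. Averaging and using (14) proves the second claim. ∎

### A.6 Proof of Proposition 5.8

(i) Put $\theta^2=\sqrt{(n-1)/N}$ and $\mu=\mathcal N(0,\operatorname{diag}(1,\theta^{-2},\dots,\theta^{-2}))$. For $s\in\{\pm1\}^{n-1}$, define the unit vector
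$$a_s=\big(\sqrt{1-\theta^2},\ \theta s/\sqrt{n-1}\big)$$
and the loss $L_s=\langle a_s,\cdot\rangle$. The exact attack is $\delta\equiv a_s$. Take $\mathcal F=\{L_s+1\}$. Two independent clean samples satisfy $\mathbb E\,d_{\mathcal F}\le\sqrt{2/N}\,(1+\sqrt{n-1})$, which gives the claim about $\eta$.

Draw $s$ uniformly. The sample mean of coordinate $k+1$ of the $y_i$ is sufficient for $s_k$. It is normal with mean $\theta s_k/\sqrt{n-1}$ and standard deviation $1/(\theta\sqrt N)$, and these have equal magnitude. Any guess of $s_k$ is therefore wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>0.15$.

Given estimates $z_i$, put $\hat a=\frac1N\sum_i(y_i-z_i)$. Each wrong sign among its last $n-1$ entries contributes at least $\theta^2/(n-1)$ to $|\hat a-a_s|^2$. Hence
$$\mathbb E\,\frac1N\sum_i|z_i-x_i^\circ|^2\ge\mathbb E|\hat a-a_s|^2\ge0.15\,\theta^2.$$

(ii) Let $\mu_0$ be uniform on $\pm(5,2)$. Consider the exact $\ell_1$ attack of radius $6$ on $L(y)=-|\langle(4,3),y\rangle|$, and the exact $\ell_\infty$ attack of radius $4$ on $L'(y)=-|\langle(3,1),y\rangle|$. Both losses are admissible.

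Suppose the noise $\xi$ satisfies $|\xi|\le1/4$. Then each ball lies in a single cell, because $26-24>5/4$ and $17-16>\sqrt{10}/4$. In particular, both attacks are nondegenerate. The first sends $\pm(5,2)+\xi$ to $\pm(-1,2)+\xi$. The second sends $\mp(5,2)+\xi$ to the same point. The two attacked laws can thus be coupled to agree unless $|\xi|>1/4$, an event of probability $e^{-1/(32\sigma^2)}$. Without noise they agree exactly. ∎
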